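# Sharp Bounds and an Asymptotic Formula for Radius of Robust Feasibility of Uncertain Linear Programs with K Plans

Claude

*Autonomous unpublished manuscript*

**Abstract** The formula of Chuong and Jeyakumar gives the supremum $d$ of the uncertainty levels that one point can withstand in a feasible linear program. We extend it to the radius $\rho_K$ obtained when $K$ plans are prepared and one is selected after the data are observed. All coefficients are uncertain. The row perturbations have a common compact convex shape and share a budget described by a convex function $\psi$. We prove that
$$d\le \rho_K\le d\Big/\int_0^\infty (eK)^{-\psi(c)}\,\mathrm dc ,$$
which reduces to the earlier formula when the rows are uncoupled. The right-hand side is asymptotically exact, as $K\to\infty$, for well-conditioned programs of full row rank with sufficiently many constraints. For spectral and Frobenius balls it equals $\frac{2}{\sqrt\pi}\sqrt{1+\ln K}\,d$. For each fixed $K$ we characterize the worst-case ratio $\rho_K/d$. When the shape is the unit ball, cross-polytope or box, we show that approximating $\rho_K$ within any smaller ratio is NP-hard.

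**Keywords** Uncertain linear program · Radius of robust feasibility · Finite adaptability · Matrix uncertainty · Hardness of approximation

**Mathematics Subject Classification** 90C05 · 90C17 · 90C31 · 90C60

## 1 Introduction

The coefficients of a linear program are seldom known precisely when a decision is prepared, but they are often known when it is carried out. A planner can then hold a short list of contingency plans and use one that suits the observed data. We ask how much uncertainty such a list can absorb.

Robust optimization [1, 2] treats the case of one plan, and the tolerable amount of uncertainty is then called the *radius of robust feasibility*. Goberna, Jeyakumar, Li and Vicente-Pérez [3, 4] computed it for ball uncertainty. Chuong and Jeyakumar [5, Theorem 2.1] allowed each constraint to be perturbed within a multiple of any compact convex neighbourhood $Z$ of the origin. They showed that the radius is the infimum $d$ of the gauge of $Z$ over the hypographical set of the nominal system. Further results cover convex programs [6], conic programs [7], and mixed-integer programs with a separate set for each constraint [8]; see the survey [9]. These results concern a single plan.

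Lists of $K$ plans are the subject of *finite adaptability* [10, 11]. Adaptation brings no gain when the constraints are perturbed independently [12], so the case of interest is coupled uncertainty. There, the $K$-plan problem is NP-hard for each fixed $K\ge2$ [10, 13], and it converges to the fully adaptive problem under a continuity assumption [14]. The closest quantitative work is that of El Housni and Goyal [15], who show that, in the worst case, polynomially many plans improve little on one. To our knowledge, neither a formula for the radius with $K$ plans nor its approximation threshold has been published.

Our aim is to extend the formula of [5] to this radius $\rho_K$. We treat uncertainty sets with a common row shape $Z$ and a convex budget function $\psi$. They include the product sets of [5], row budgets and the unit balls of normalized unitarily invariant norms. For feasible nominal programs we prove the following.

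- We always have $d\le\rho_K\le d/\int_0^\infty(eK)^{-\psi(c)}\,\mathrm dc$. The upper estimate is asymptotically exact for well-conditioned programs of full row rank with enough constraints (Theorem 2.1).
- The worst-case ratio $\rho_K/d$ is a constant that depends only on $K$ and $\psi$, provided there are at least $K$ variables (Proposition 2.1).
- For the standard shapes, no polynomial-time method approximates $\rho_K$ within a smaller factor than this constant, unless P = NP (Theorem 3.1).

Several ideas are borrowed. The hypographical set comes from [16], and the use of rank-one perturbations from the theory of the distance to infeasibility [17, 18]. Our upper estimate is modelled on the greedy covering argument [19]. The lower estimate uses $\varepsilon$-nets [20, 21], and the hardness proof starts from a theorem of Guruswami and Lee [22].

Section 2 establishes the general results. Section 3 specializes them to common uncertainty sets and determines the limit of tractability. Two technical lemmas are proved in the Appendix.

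## 2 A Formula for Radius of Robust Feasibility with K Plans

We first fix the notation. Vector inequalities are componentwise, $\mathbf 1$ is the all-ones vector, $e_j$ is the $j$th unit vector, and $\Delta_p$ is the unit simplex of $\mathbb R^p$. Throughout, $Z\subset\mathbb R^{n+1}$ is compact and convex with $0\in\operatorname{int}Z$. Its gauge and support function are
$$\phi_Z(u):=\inf\{r>0:u\in rZ\},\qquad h_Z(\xi):=\max_{z\in Z}z^\top\xi .$$

The nominal program has constraints $\bar Ax\le\bar b$, where $\bar A\in\mathbb R^{p\times n}$ has rows $\bar a_j^\top$. It is always assumed feasible, and its objective plays no role. Put
$$\hat x:=(x,-1),\qquad s(x):=\bar b-\bar Ax .$$
When $[\bar A\ \bar b]$ is perturbed by $U\in\mathbb R^{p\times(n+1)}$, the point $x$ is feasible exactly if $U\hat x\le s(x)$.

A *budget function* is a convex lower semicontinuous function $\psi:\mathbb R_+\to[0,+\infty]$ with $\psi(0)=0$ and $\{\psi\le1\}=[0,1]$. It is nondecreasing, and it is continuous on $[0,1]$. It satisfies $\psi(c)\le c$ for $c\le1$ and $\psi(c)\ge c$ for $c>1$. Let
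$$B_p:=\Big\{t\in\mathbb R^p_+:\sum_{j=1}^p\psi(t_j)\le1\Big\},$$
so that $e_j\in B_p\subset[0,1]^p$.

**Definition 2.1** (Uncertainty sets) A compact convex set $\mathcal U\subset\mathbb R^{p\times(n+1)}$ is *of type* $(Z,\psi)$ if

- (U1) $tz^\top\in\mathcal U$ for all $t\in B_p$ and $z\in Z$;
- (U2) for all $U\in\mathcal U$ and $\xi\in\mathbb R^{n+1}$ there is $t\in B_p$ with $U\xi\le h_Z(\xi)\,t$.

These are one-sided versions of the conditions defining a crossnorm on a tensor product. A basic example, with $u_j^\top$ denoting the rows of $U$, is
$$\mathcal U=\Big\{U:\sum_{j=1}^p\psi(\phi_Z(u_j))\le1\Big\}.\tag{1}$$
Here (U2) holds with $t_j=\phi_Z(u_j)$. If $\psi$ is zero on $[0,1]$ and $+\infty$ elsewhere, then (1) is the set $Z^p$ studied in [5].

**Definition 2.2** (Radius of robust feasibility with $K$ plans) Points $x^1,\dots,x^K\in\mathbb R^n$ *cover the level* $\alpha\ge0$ if every $U\in\mathcal U$ satisfies $\alpha U\hat x^k\le s(x^k)$ for some $k$. The radius $\rho_K$ is the supremum of the levels that can be covered by $K$ points.

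Points covering a level also cover all lower levels, since $\mathcal U$ is convex and contains $0$. By (U1) with $t=e_j$, and by (U2),
$$x\text{ alone covers the level }\alpha\iff s(x)\ge\alpha\,h_Z(\hat x)\mathbf 1.\tag{2}$$

The hypographical set of the nominal system is
$$H(\bar a,\bar b):=\operatorname{conv}\{(-\bar a_j,-\bar b_j):j=1,\dots,p\}+\mathbb R_+(0_n,-1).$$
For $\lambda\in\Delta_p$ define
$$D(\lambda):=\inf_{\mu\ge0}\phi_Z\Big(-\sum_j\lambda_j(\bar a_j,\bar b_j)+\mu(0_n,-1)\Big),$$
and put
$$d:=\inf_{\lambda\in\Delta_p}D(\lambda)=\inf_{(a,b)\in H(\bar a,\bar b)}\phi_Z(a,b).\tag{3}$$

The first lemma restates the duality behind [5] in the form that we need.

**Lemma 2.1**

*(i) If $r>D(\lambda)$, then there is $z\in Z$ such that $\lambda^\top s(x)<r\,z^\top\hat x$ for all $x\in\mathbb R^n$.*

*(ii) Let $\Omega\subset\mathbb R^{n+1}$ be nonempty, compact and convex. Suppose that each of its points has the form $\sum_j\lambda_j(\bar a_j,\bar b_j)+rz$ with $\lambda\in\Delta_p$, $z\in Z$ and $0\le r<D(\lambda)$. Then some $x$ satisfies $u^\top\hat x<0$ for all $u\in\Omega$.*

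*Proof* (i) By continuity of $\phi_Z$, there are $\mu>0$ and $z\in Z$ with $rz=-\sum_j\lambda_j(\bar a_j,\bar b_j)+\mu(0_n,-1)$. Hence $r\,z^\top\hat x=\lambda^\top s(x)+\mu$.

(ii) By the definition of $D$, the set $\Omega$ misses the ray $\mathbb R_+(0_n,-1)$. Strict separation gives $\xi$ with $\xi_{n+1}\le0$ and $\max_{u\in\Omega}u^\top\xi<0$. By compactness, the last inequality survives a small decrease of $\xi_{n+1}$. A positive multiple of the resulting vector has the form $\hat x$. □

We say that $v^1,\dots,v^K\in\mathbb R^m_+$ *dominate* $B_m$ if each $t\in B_m$ satisfies $t\le v^k$ for some $k$. For any map $\pi:\{1,\dots,p\}\to\{1,\dots,m\}$,
$$v^1,\dots,v^K\text{ dominate }B_m\ \Longrightarrow\ \text{the vectors }(v^k_{\pi(j)})_{j=1}^p\text{ dominate }B_p.\tag{4}$$
Indeed, if $t\in B_p$, then $\tau_i:=\max\{t_j:\pi(j)=i\}$, with $\max\emptyset:=0$, defines a point of $B_m$. Thus coordinates may be repeated or deleted.

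Two constants, depending only on $K$ and $\psi$, govern the radius:
$$\theta_K:=\inf\Big\{\max_k\lambda^\top v^k:\ m\in\mathbb N,\ \lambda\in\Delta_m,\ v^1,\dots,v^K\text{ dominate }B_m\Big\},$$
$$J_K:=\int_0^\infty(eK)^{-\psi(c)}\,\mathrm dc .$$

**Lemma 2.2** *For all $K\in\mathbb N$ we have $0<J_K\le\theta_K\le\theta_1=1$.*

*Proof* See Appendix. □

For $L>0$ put $\nu_L:=\int_0^1e^{-L\psi(c)}\,\mathrm dc$. Then
$$\frac1{1+L}\le\nu_L\le\frac{1+\ln K}{L}\,J_K\qquad(0<L\le1+\ln K).\tag{5}$$
The first inequality follows from $\psi(c)\le c$ on $[0,1]$. The second holds because $L\int_0^\infty e^{-L\psi(c)}\mathrm dc=\int_0^\infty e^{-L\psi(y/L)}\mathrm dy$ is nondecreasing in $L$, by convexity of $\psi$.

The next lemma provides a small dominating family that also respects linear conditions chosen after the family has been fixed.

**Lemma 2.3** *There is an absolute constant $C_0$ with the following property. Let $m,M\in\mathbb N$ and $L,\delta,\eta>0$ satisfy*
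$$\eta L\le\delta/2,\qquad 2M\exp\big(-\delta^2/(2\eta^2)\big)\le1.\tag{6}$$
*Then there is a set $\mathcal V\subset[0,1]^m$ of at most $C_0(m+M)^3(L+1)e^L$ points such that, for all $\tau\in B_m$ and all $w_1,\dots,w_M\in\mathbb R^m$ with $\|w_i\|_2\le\eta$, some $v\in\mathcal V$ satisfies*
$$v\ge\tau,\qquad w_i^\top(v-\nu_L\mathbf 1)\le\delta,\quad i=1,\dots,M.\tag{7}$$

*Proof* See Appendix. □

When $\bar A$ has rank $p$, let $\sigma>0$ be its $p$th singular value. For $q\in[2,\infty[$ define the condition number
$$\kappa:=\max\Big\{1,\frac{\beta R\,d\sqrt p}{\sigma}\Big\},\qquad\text{where }\ \beta:=\max_{t\in B_p}\|t\|_q,\quad R:=\max_{(a,b)\in Z}\|a\|_2.\tag{8}$$
Corollary 3.1 compares $\kappa$ with the usual condition number.

**Theorem 2.1** (Radius formula with $K$ plans) *Let the nominal program be feasible, and let $\mathcal U$ be of type $(Z,\psi)$.*

*(i) For every $K\in\mathbb N$,*
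$$d=\rho_1\le\rho_K\le\frac d{\theta_K}\le\frac d{J_K}=\frac{\inf_{(a,b)\in H(\bar a,\bar b)}\phi_Z(a,b)}{\int_0^\infty(eK)^{-\psi(c)}\,\mathrm dc}.\tag{9}$$

*(ii) For each $q\in[2,\infty[$ there is a constant $C$, depending only on $q$, with the following property. Suppose that $K\ge2$, that $\bar A$ has rank $p$, and that $p\ge N^C$, where $N:=\kappa(2+\ln K)$. Then*
$$\Big(1-\frac{C\ln N}{\ln K}\Big)\frac d{J_K}\le\rho_K\le\frac d{J_K}.\tag{10}$$

*Proof* (i) If $0\le\alpha<d$, apply Lemma 2.1(ii) to $\operatorname{conv}\{(\bar a_j,\bar b_j)\}+\alpha Z$. It yields a point satisfying the inequality in (2). If $\alpha>d$, Lemma 2.1(i) shows that no such point exists. Hence $\rho_1=d$, and clearly $\rho_1\le\rho_K$.

In view of Lemma 2.2, it remains to show that no points $x^1,\dots,x^K$ cover a level $\alpha$ with $r:=\theta_K\alpha>d$. Lemma 2.1(i) gives $\lambda\in\Delta_p$ and $z\in Z$ such that
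$$\lambda^\top s(x^k)<r\,g_k,\qquad g_k:=z^\top\hat x^k,\qquad k=1,\dots,K.\tag{11}$$
If $s(x^k)\ge0$, then $g_k>0$, and we put $v^k:=s(x^k)/(\alpha g_k)$. Otherwise we put $v^k:=0$. In both cases $\lambda^\top v^k<\theta_K$. So these vectors do not dominate $B_p$, and some $t\in B_p$ satisfies $t\not\le v^k$ for all $k$.

Suppose first that $\alpha\lambda^\top t\ge r$. Scale $t$ down to $t'\in B_p$ with $\alpha\lambda^\top t'=r$, and let $U:=t'z^\top\in\mathcal U$. Then $\lambda^\top(\alpha U\hat x^k)=rg_k>\lambda^\top s(x^k)$, so every plan is infeasible.

Suppose next that $\alpha\lambda^\top t<r$, and let $U:=tz^\top\in\mathcal U$. The plan $x^k$ is feasible only if $\alpha g_kt\le s(x^k)$. This fails in each of the three possible cases.

- If $s(x^k)\ge0$, it fails because $t\not\le v^k$.
- If $s(x^k)\not\ge0$ and $g_k\ge0$, it fails because $\alpha g_kt\ge0$.
- If $g_k<0$, it fails because $\alpha g_k\lambda^\top t>rg_k>\lambda^\top s(x^k)$.

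This proves (9).

(ii) *Step 1: parameters.* Write $\ell:=\ln K$ and set
$$m:=\lceil N^{12}\rceil,\qquad M:=\lceil N^{11q}\rceil,\qquad\delta:=N^{-2},\qquad\eta:=3N^{-4}.$$
Choose $C_1>0$ and $N_0\ge6$, depending only on $q$, such that $C_0(m+M)^3N\le N^{C_1}$ for all $N\ge2$, and $2Me^{-N^4/18}\le1$ for all $N\ge N_0$. Let
$$C:=\max\{C_1+5,\ 13,\ N_0/\ln2\}.$$
We may assume that $d>0$ and $C\ln N<\ell$, since otherwise the lower bound is trivial. Then $N\ge\ell>N_0$ and $p\ge m$, and $L:=\ell-C_1\ln N$ satisfies $0<L\le N-1$.

Condition (6) holds, so Lemma 2.3 supplies a set $\mathcal V$ of at most $N^{C_1}e^L=K$ points. Write $\nu:=\nu_L$. By (5), $\nu\ge1/N$.

*Step 2: the plans.* Put
$$\alpha:=\frac{(1-1/N)\,d}{\nu+\delta}\le Nd .$$
Since $\alpha(\nu+\delta)<\rho_1$, by (2) there is $x^0$ with
$$s(x^0)\ge\alpha(\nu+\delta)h_0\mathbf 1,\qquad h_0:=h_Z(\hat x^0)>0 .$$
Split $\{1,\dots,p\}$ into $m$ nonempty classes of size at most $2p/m$, and let $E\in\{0,1\}^{p\times m}$ be the incidence matrix of this partition. Then $E\mathbf 1=\mathbf 1$ and $\|Ey\|_2\le\sqrt{2p/m}\,\|y\|_2$.

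The pseudoinverse $\bar A^+$ satisfies $\bar A\bar A^+=I$ and has spectral norm $1/\sigma$. Our plans are
$$x(v):=x^0-\alpha h_0\,\bar A^+E(v-\nu\mathbf 1),\qquad v\in\mathcal V .$$
Their slacks satisfy
$$s(x(v))=s(x^0)+\alpha h_0E(v-\nu\mathbf 1)\ge\alpha h_0(Ev+\delta\mathbf 1).\tag{12}$$

*Step 3: the effect of a perturbation.* Fix $U\in\mathcal U$, and define $W\in\mathbb R^{p\times m}$ by $Wy:=-\alpha U(\bar A^+Ey,0)$. By (U2), there is $t\in B_p$ with $U\hat x^0\le h_0t$. Therefore
$$U\hat x(v)\le h_0\big(t+W(v-\nu\mathbf 1)\big).\tag{13}$$
Applying (U2) to $\pm(y',0)$ gives $\|U(y',0)\|_q\le2\beta R\|y'\|_2$ for all $y'\in\mathbb R^n$. With $\alpha\le Nd$ and $\kappa\le N$, we obtain
$$\|Wy\|_q\le\frac{2\alpha\beta R}{\sigma}\sqrt{\frac{2p}m}\,\|y\|_2\le\frac{3N^2}{\sqrt m}\,\|y\|_2.\tag{14}$$
In particular, each row $w_j^\top$ of $W$ has $\|w_j\|_2\le\eta$.

Let $\zeta$ be uniformly distributed on $\{-1,1\}^m$. Since $q\ge2$, Jensen's inequality and (14) give
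$$\sum_j\|w_j\|_2^q\le\sum_j\mathbb E|w_j^\top\zeta|^q=\mathbb E\|W\zeta\|_q^q\le(3N^2)^q .$$
Hence at most $(3N^4\sqrt m)^q\le M$ rows have $\|w_j\|_2>\delta/\sqrt m$. Every other row satisfies $w_j^\top(v-\nu\mathbf 1)\le\delta$ for all $v\in[0,1]^m$.

*Step 4: selecting a plan.* Let $\tau_i$ be the largest entry of $t$ in the $i$th class. Then $\tau\in B_m$ and $t\le E\tau$. Apply (7) to $\tau$ and to the exceptional rows of Step 3, padded with zero vectors. This gives $v\in\mathcal V$ with $t\le Ev$ and $W(v-\nu\mathbf 1)\le\delta\mathbf 1$. By (12) and (13), $\alpha U\hat x(v)\le s(x(v))$.

Thus the plans cover the level $\alpha$. Using $\delta\le\nu/N$ and (5), we conclude that
$$\rho_K\ge\alpha\ge\Big(1-\frac2N\Big)\frac{L}{1+\ell}\,\frac d{J_K}\ge\Big(1-\frac{3+C_1\ln N}{\ell}\Big)\frac d{J_K}.$$
Since $3\le5\ln N$, this proves (10). □

**Remark 2.1** For $\mathcal U=Z^p$ we have $J_K=1$, so (9) gives $\rho_K=d$ for every $K$. The case $K=1$ is [5, Theorem 2.1]. For any set of type $(Z,\psi)$, (9) remains true if the plans must agree on some here-and-now variables, because the resulting radius lies between $\rho_1$ and $\rho_K$.

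**Remark 2.2** The common shape $Z$ cannot be dispensed with. Consider the constraints $(u_j-1)x_j\le0$, $j=1,\dots,K$, with $\sum_j|u_j|\le\alpha$, together with the unperturbed constraint $\sum_jx_j\ge1$. The radius for one plan is $1$, whereas $e_1,\dots,e_K$ cover the level $K$. For the same budget function $\psi(c)=c$ and a common shape, (9) limits the gain to $1+\ln K$.

We now show that the factor $1/\theta_K$ is best possible for every shape, and that $J_K$ is asymptotic to $\theta_K$ uniformly over all budget functions.

**Proposition 2.1** (Sharpness)

*(i) Let $Z$ and $\psi$ be given, let $n\ge K$, and let $0<\gamma<1/\theta_K$. There is a feasible nominal program with at most $K+1$ constraints such that $d=1$ and $\rho_K\ge\gamma$ for every $\mathcal U$ of type $(Z,\psi)$.*

*(ii) There are absolute constants $C_2$ and $K_0$ such that, for all $\psi$ and all $K\ge K_0$,*
$$J_K\le\theta_K\le\Big(1+C_2\frac{\ln\ln K}{\ln K}\Big)J_K .$$

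*Proof* (i) Choose $\lambda\in\Delta_p$ and $v^1,\dots,v^K$ dominating $B_p$, with $\gamma\lambda^\top v^k<1$ for all $k$. Apply Carathéodory's theorem to the points $(v^1_j,\dots,v^K_j)\in\mathbb R^K$ and use (4). We may then assume that $p\le K+1$. So there is a matrix $G\in\mathbb R^{p\times n}$, with rows $G_j^\top$, whose range is $\lambda^\perp$.

Let $h_0:=h_Z(0_n,-1)>0$ and take $z^*=(a^*,-h_0)\in Z$. For $T>0$ define
$$(\bar a_j,\bar b_j):=(TG_j,0)-z^* .$$
Then $s(0)=h_0\mathbf 1$, so the program is feasible and $d=\rho_1\ge1$ by (2). Also $z^*=-\sum_j\lambda_j(\bar a_j,\bar b_j)\in H(\bar a,\bar b)$, so $d\le1$.

Choose $y^k$ with $Gy^k=\gamma h_0\big((\lambda^\top v^k)\mathbf 1-v^k\big)$, and put $x^k:=y^k/T$. Then
$$s(x^k)=\gamma h_0v^k+\big(h_0(1-\gamma\lambda^\top v^k)+a^{*\top}x^k\big)\mathbf 1 .$$
For $U\in\mathcal U$, (U2) and domination give an index $k$ with $U(0_n,-1)\le h_0v^k$. A second use of (U2) yields
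$$\gamma U\hat x^k\le\gamma h_0v^k+\gamma h_Z(x^k,0)\mathbf 1 .$$
Since $x^k\to0$ as $T\to\infty$, these plans cover the level $\gamma$ for large $T$.

(ii) Let $\ell:=\ln K$ be large. Apply Lemma 2.3 with
$$m:=\lceil4\ell^6\rceil,\quad M:=1,\quad\eta:=m^{-1/2},\quad\delta:=\ell^{-2},\quad L:=\ell-20\ln\ell .$$
Condition (6) holds, and $|\mathcal V|=O(\ell^{19})e^L\le K$. Taking $w_1=\mathbf 1/m$ shows that the points of $\mathcal V$ with average entry at most $\nu_L+\delta$ dominate $B_m$. By (5),
$$\theta_K\le\nu_L+\delta\le\Big(1+\frac1\ell\Big)\frac{1+\ell}{L}\,J_K .$$
Together with Lemma 2.2, this proves (ii). □

For completeness, we record the limit for a fixed program. It is a gauge version of known formulas for the distance to infeasibility [17, 18], and the passage to finitely many plans is the compactness argument of [14].

**Proposition 2.2** (Unlimited number of plans) *Let the nominal program be feasible, and let $\mathcal U$ be of type $(Z,\psi)$. With $h_B(\lambda):=\max_{t\in B_p}\lambda^\top t$, we have*
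$$\lim_{K\to\infty}\rho_K=\inf_{\lambda\in\Delta_p}\frac{D(\lambda)}{h_B(\lambda)}.$$

*Proof* If $\alpha$ exceeds the infimum, then $\alpha\lambda^\top t>D(\lambda)$ for some $\lambda\in\Delta_p$ and $t\in B_p$. Lemma 2.1(i) gives $z\in Z$ such that no point is feasible under the perturbation $\alpha tz^\top$.

Now let $\alpha\ge0$ be smaller than the infimum, and let $U\in\mathcal U$. By (U2), $\lambda^\top U\xi\le h_B(\lambda)h_Z(\xi)$ for all $\xi$, which means that $U^\top\lambda\in h_B(\lambda)Z$. So Lemma 2.1(ii) applies to the convex hull of the rows of $[\bar A\ \bar b]+\alpha U$, and it gives a strictly feasible point. This point serves a neighbourhood of $U$. Finitely many such neighbourhoods cover $\mathcal U$. □

## 3 Numerically Tractable Radius Formulas and Their Optimality

When $Z$ is the unit ball of $\|\cdot\|_2$, $\|\cdot\|_1$ or $\|\cdot\|_\infty$, formula (3) reads
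$$d=\min_{(\lambda,\mu)\in\Delta_p\times\mathbb R_+}\big\|(\bar A^\top\lambda,\ \mu+\bar b^\top\lambda)\big\|.\tag{15}$$
This value is obtained from one convex quadratic or linear program [5, Corollaries 3.2–3.4]. The size of that program does not depend on $K$.

We start with unitarily invariant matrix norms, normalized so that $\|tz^\top\|=\|t\|_2\|z\|_2$. The spectral, Frobenius and nuclear norms are examples.

**Corollary 3.1** (Radius formula with matrix ball uncertainty) *Let the nominal program be feasible, let $\mathcal U$ be the unit ball of such a norm, and let $d$ be given by (15) with the Euclidean norm. Then*
$$d\le\rho_K\le\frac2{\sqrt\pi}\sqrt{1+\ln K}\;d .$$
*For $\bar A$ of rank $p$, let $\chi$ be the spectral norm of $[\bar A\ \bar b]$ divided by $\sigma$. Along any sequence of such programs with $K\to\infty$ and $\ln(\chi\ln K)=o(\min\{\ln K,\ln p\})$,*
$$\rho_K=(1+o(1))\,\frac2{\sqrt\pi}\sqrt{\ln K}\;d .$$

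*Proof* Let $Z$ be the Euclidean unit ball and let $\psi(c)=c^2$. The normalization gives (U1). The norm is at least the spectral norm, so (U2) holds for $\xi\ne0$ with $t$ equal to the positive part of $U\xi/\|\xi\|_2$. Moreover, $J_K=\sqrt\pi/(2\sqrt{1+\ln K})$.

For $q=2$ we have $\beta=R=1$. Taking $\lambda=\mathbf 1/p$ and $\mu=0$ in (15) gives $d\sqrt p\le\chi\sigma$. Since $\chi\ge1$, it follows that $\kappa\le\chi$. Now apply Theorem 2.1. □

**Example 3.1** (Calculating the radius for the nonnegative orthant) Let $\bar A=-I_p$ and $\bar b=0$, with $\mathcal U$ as in Corollary 3.1. Then $D(\lambda)=\|\lambda\|_2$ and $\chi=1$. One plan has radius $p^{-1/2}$, and Proposition 2.2 gives $\lim_K\rho_K=1$. With $K=p$ plans,
$$\rho_p\sim2\sqrt{\frac{\ln p}{\pi p}}\qquad(p\to\infty).$$

The second set in the next corollary imposes a budget in the style of [23] across the rows.

**Corollary 3.2** (Radius bounds with polytopic and budgeted box uncertainty) *Let the nominal program be feasible.*

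*(i) If $\mathcal U=\{U:\sum_{j,i}|U_{ji}|\le1\}$ and (15) uses $\|\cdot\|_1$, then*
$$d\le\rho_K\le(1+\ln K)\,d .$$

*(ii) If $\mathcal U=\{U:\max_j\|u_j\|_\infty\le1,\ \sum_j\|u_j\|_\infty\le\Gamma\}$ with $\Gamma\ge1$, and (15) uses $\|\cdot\|_\infty$, then*
$$d\le\rho_K\le\frac{y}{1-e^{-y}}\,d,\qquad y:=\frac{1+\ln K}{\Gamma}.$$

*Under the hypotheses of Theorem 2.1(ii), these upper bounds have the accuracy stated in (10).*

*Proof* Both sets have the form (1). In (i), take $\psi(c)=c$, so that $J_K=1/(1+\ln K)$. In (ii), take $\psi(c)=c/\Gamma$ on $[0,1]$ and $+\infty$ elsewhere, so that $J_K=(1-e^{-y})/y$. □

By (9), the value (15) approximates $\rho_K$ within the factor $1/\theta_K$ on every feasible program. We show that this factor is optimal, using the following result.

**Lemma 3.1** (See [22]) *For all integers $Q,m,T\ge2$, it is NP-hard to distinguish between the following two cases for a $Qm$-uniform hypergraph:*

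*(a) its vertices can be coloured with $m$ colours so that each colour occurs at least $Q-1$ times in each edge;*

*(b) every colouring of its vertices with $T$ colours leaves a monochromatic edge.*

**Theorem 3.1** (Exact approximation threshold) *Fix $\psi$ and $K$ with $\theta_K<1$. For each pair $(p,n)$ fix an uncertainty set of type $(Z_n,\psi)$, where $(0_n,-1)\in Z_n\subset[-1,1]^{n+1}$. Let $1<\gamma_0<\gamma<1/\theta_K$. Among feasible nominal programs with integer data, it is NP-hard to distinguish $\rho_K\ge\gamma$ from $\rho_K\le\gamma_0$. Consequently, unless* P = NP, *no polynomial-time algorithm approximates $\rho_K$ within a constant factor smaller than $1/\theta_K$.*

*Proof* Choose a dominating family and weights $\lambda$ with $\gamma\lambda^\top v^k<1$ for all $k$. We may truncate the entries of the $v^k$ at $1$ and take $\lambda$ rational. By (4), we may then repeat and delete coordinates until $\lambda$ is uniform. This gives $m\ge2$, $\varepsilon\in\,]0,1/3[$ and $v^1,\dots,v^K\in[0,1]^m$ dominating $B_m$, with
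$$\gamma\sum_{i=1}^mv^k_i\le(1-3\varepsilon)m,\qquad k=1,\dots,K.$$
Put
$$Q:=\lceil\gamma/\varepsilon\rceil,\qquad\delta:=\gamma_0-1,\qquad T:=(\lfloor Qm/\delta\rfloor+2)^K .$$
These are constants of the reduction.

Given a $Qm$-uniform hypergraph on $\{1,\dots,n\}$, let $M:=n\lceil\gamma(\gamma+1)/\varepsilon\rceil$. Consider the constraints
$$-Mx_i\le0\quad(i=1,\dots,n),\qquad M^2\sum_{i\in F}x_i\le MQm\quad(F\text{ an edge}).$$
The point $x=0$ is feasible. In terms of $y:=Mx$, the slacks are $y_i$ and $M(Qm-\sum_{i\in F}y_i)$.

**[Case (a)]** Let $\pi$ be the colouring. Define $y^k_i:=\gamma v^k_{\pi(i)}+\varepsilon$ and $x^k:=y^k/M$. Each edge $F$ consists of $Q-1$ vertices of each colour and $m$ further vertices. Hence
$$\sum_{i\in F}y^k_i\le(Q-1)(1-3\varepsilon)m+\gamma m+\varepsilon Qm\le(1-\varepsilon)Qm .$$
So every edge constraint has slack at least $M\varepsilon\ge\gamma+\varepsilon$. We also have $\gamma\|x^k\|_1\le\varepsilon$.

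Let $U\in\mathcal U$. Note that $h_{Z_n}(0_n,-1)=1$ and $h_{Z_n}(x,0)\le\|x\|_1$. By (U2), there is $t\in B_p$, independent of $k$, such that
$$\gamma U\hat x^k\le\gamma t+\varepsilon\mathbf 1,\qquad k=1,\dots,K.$$
Thus every plan satisfies the perturbed edge constraints. By (4), some $k$ has $t_i\le v^k_{\pi(i)}$ for all vertices $i$, and this plan also satisfies the perturbed vertex constraints. Therefore $\rho_K\ge\gamma$.

**[Case (b)]** Take any $K$ plans $x^k=y^k/M$, and let $S$ index those that are nominally feasible. If $k\in S$ and the vertex $i$ lies in an edge, then $0\le y^k_i\le Qm$. Colour each such vertex by $(\lfloor y^k_i/\delta\rfloor)_{k\in S}$, and give the isolated vertices one of these colours. At most $T$ colours are used, so some edge $F$ is monochromatic.

Fix $i\in F$. For each $k\in S$, the average of $y^k$ over $F$ is at most $1$, and hence $y^k_i<1+\delta=\gamma_0$. The matrix $U:=e_i(0_n,-1)^\top$ belongs to $\mathcal U$ by (U1), and $\gamma_0U\hat x=\gamma_0e_i$ for every $x$. The inequality $\gamma_0e_i\le s(x^k)$ fails in row $i$ when $k\in S$. It also fails when $k\notin S$, because $s(x^k)$ then has a negative entry. Therefore $\rho_K\le\gamma_0$.

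Lemma 3.1 now gives the first assertion. The second follows because $\gamma/\gamma_0$ can be taken arbitrarily close to $1/\theta_K$. □

**Example 3.2** (Calculating the threshold for two plans) Let $\psi(c)=c^r$ with $r\in\{1,2\}$. Let $v^1,v^2\in[0,1]^m$ dominate $B_m$, and denote their smallest entries by $a$ and $b$. If $a=1$ or $b=1$, then $\max_k\lambda^\top v^k=1$, so suppose that $a,b<1$.

Domination of the unit vectors gives $\max\{v^1_j,v^2_j\}=1$ for all $j$. The two minima therefore occur in different coordinates, and domination forces $a^r+b^r\ge1$. If $\omega$ is the $\lambda$-weight of $\{j:v^1_j<1\}$, then
$$\max_k\lambda^\top v^k\ge\max\{1-\omega(1-a),\,1-(1-\omega)(1-b)\}\ge1-\Big(\frac1{1-a}+\frac1{1-b}\Big)^{-1}.$$
The right-hand side increases with $a$ and $b$, so it suffices to minimize it subject to $a^r+b^r=1$. The sum in parentheses then equals $1/(ab)$ for $r=1$, and $2(2-a-b)/(a+b-1)^2$ for $r=2$. In both cases it is smallest at $a=b=2^{-1/r}$.

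The resulting bound is attained by $v^1=(1,a)$, $v^2=(a,1)$ and $\lambda=(\frac12,\frac12)$. Hence $\theta_2=(1+2^{-1/r})/2$. For two plans, the worst-case gain and the approximation threshold therefore both equal $4/3$ in Corollary 3.2(i), and $4-2\sqrt2$ in Corollary 3.1. Since $\theta_K\le\theta_2<1$, Theorem 3.1 applies to these sets for every $K\ge2$.

## 4 Conclusions

We have extended the radius formula of [5] from one plan and independent rows to $K$ plans and coupled matrix uncertainty of type $(Z,\psi)$. The value $d/J_K$ bounds the radius of every feasible program. It is asymptotically exact under the rank, size and conditioning assumptions of Theorem 2.1(ii), when $\ln N=o(\ln K)$.

For finite $K\ge2$ we do not obtain an exact formula valid for all programs. For the sets of Theorem 3.1, no such formula can be evaluated in polynomial time unless P = NP, and for the three standard shapes $d$ already achieves the best possible approximation factor. We leave open the asymptotic value of the radius for individual programs with more constraints than variables.

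## Appendix

**Proof of Lemma 2.2** Clearly $J_K>0$ and $\theta_K\le\theta_1$. A single vector dominates $B_m$ exactly when it is at least $\mathbf 1$, so $\theta_1=1$.

Put $L:=1+\ln K$, so that $J_K=\int_0^\infty e^{-L\psi(c)}\mathrm dc$, and fix $\lambda\in\Delta_m$. We prove the following claim by induction on $N\ge1$.

*If $v^1,\dots,v^N\in\mathbb R^m_+$ satisfy $\lambda^\top v^k<J_K$ for all $k$, then there is $t\in\mathbb R^m_+$ such that $L\sum_j\psi(t_j)\le1+\ln N$ and $t\not\le v^k$ for all $k$.*

For $N=K$ such a vector $t$ lies in $B_m$, which gives $\theta_K\ge J_K$.

Assume the claim for all smaller positive integers, and suppose that no suitable $t$ exists for $v^1,\dots,v^N$. Write $u:=1+\ln N$ and
$$N_j(c):=|\{k:v^k_j\ge c\}| .$$
Consider $c\ge0$ with $y:=L\psi(c)\le u$. Then $N_j(c)\ge1$, since otherwise $t=ce_j$ would be suitable.

We also have $N_j(c)\ge Ne^{-y}$. If not, then $1\le N_j(c)<N$, and the induction hypothesis applies to the vectors counted by $N_j(c)$. It gives $t'$ with
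$$L\sum_i\psi(t'_i)\le1+\ln N_j(c)<u-y .$$
The componentwise maximum of $t'$ and $ce_j$ would then be suitable for all $N$ vectors.

Consequently, $N_j(c)\ge f(L\psi(c))$ for all $c\ge0$, where $f(y):=\max\{1,Ne^{-y}\}$ for $y\le u$ and $f(y):=0$ for $y>u$. Writing $[\,\cdot\,]$ for an indicator, we have
$$f(y)=[y\le u]+\int_0^{u-1}[y\le y']\,Ne^{-y'}\mathrm dy',\qquad Ne^{-y}=\int_0^\infty[y\le y']\,Ne^{-y'}\mathrm dy' .$$
The function $g(y):=\max\{c\ge0:L\psi(c)\le y\}$ is finite and concave on $\mathbb R_+$. Substitute $y=L\psi(c)$ in these identities and integrate over $c$. By Tonelli's theorem,
$$\int_0^\infty f(L\psi(c))\,\mathrm dc-NJ_K=g(u)-\int_{u-1}^\infty g(y')\,e^{-(y'-u+1)}\,\mathrm dy' .$$
The last integral is taken against a probability density with mean $u$. By Jensen's inequality, the right-hand side is nonnegative. Hence, for every $j$,
$$\sum_{k=1}^Nv^k_j=\int_0^\infty N_j(c)\,\mathrm dc\ge NJ_K .$$
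Averaging with the weights $\lambda_j$ contradicts the assumption that $\lambda^\top v^k<J_K$ for all $k$. □

**Proof of Lemma 2.3** We use the following consequence of the $\varepsilon$-net theorem and of the Vapnik–Chervonenkis bound for intersections of half-spaces; see [20, 21] and [24, Chap. 10].

*There is an absolute constant $C'$ with the following property. For each Borel probability measure on $[0,1]^m$, each $r\in\mathbb N$ and each $\varepsilon\in\,]0,1/2]$, some set of at most $C'mr^2\varepsilon^{-1}\ln(1/\varepsilon)$ points of $[0,1]^m$ meets every intersection of at most $r$ closed half-spaces that has measure at least $\varepsilon$.*

Let $V\in[0,1]^m$ have independent entries with
$$\mathbb P(V_i\ge c)=e^{-L\psi(c)},\qquad0\le c\le1 .$$
Then $\mathbb EV_i=\nu_L$. Fix $\tau$ and $w_1,\dots,w_M$ as in the lemma. The event $\mathcal A:=\{V\ge\tau\}$ has probability $\exp(-L\sum_i\psi(\tau_i))\ge e^{-L}$.

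Conditionally on $\mathcal A$, the entries of $V$ remain independent. Their conditional means $\nu'_i$ satisfy $\nu_L\le\nu'_i\le1$ and $\nu_L\ge e^{-L\psi(\tau_i)}\nu'_i$. Therefore
$$0\le\nu'_i-\nu_L\le1-e^{-L\psi(\tau_i)}\le L\psi(\tau_i),$$
and so $\|\nu'-\nu_L\mathbf 1\|_2\le L$. By (6), it follows that $w_i^\top(\nu'-\nu_L\mathbf 1)\le\eta L\le\delta/2$ for each $i$. Hoeffding's inequality [25] then gives
$$\mathbb P\big(w_i^\top(V-\nu_L\mathbf 1)>\delta\ \big|\ \mathcal A\big)\le\exp\big(-\delta^2/(2\eta^2)\big)\le\frac1{2M}.$$

By the union bound, the polyhedron (7) has probability at least $e^{-L}/2$. It is defined by $m+M$ linear inequalities, and the law of $V$ does not depend on $\tau$ or on the $w_i$. The quoted result, with $r=m+M$ and $\varepsilon=e^{-L}/2$, yields the required set $\mathcal V$. □
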